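# Instance-Adaptive Gaussian Process Bandit Optimization with Few Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study black-box optimization of a function with bounded Reproducing Kernel Hilbert Space (RKHS) norm, from noisy observations that arrive in a few batches. Li and Scarlett (2022) obtained cumulative regret $O^*(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches, a bound that is the same for every function. For the Matérn kernel of any smoothness $\nu$, we give an algorithm with $O(\log\log T)$ batches whose expected regret on every $f$ is $O(\sqrt{T\,\Gamma_T(f)})$, with no logarithmic factor. Here $\Gamma_T(f)$ measures the size of the near-optimal sets of $f$ and is unknown to the algorithm. It is always $O(\gamma_T)$ and can be polynomially smaller: if $\nu\ge2$ and $f$ falls off quadratically around finitely many maximizers, the regret is $O(\sqrt T)$ in every dimension. Lower bounds show that the dependence on $\Gamma_T(f)$ is optimal even for fully sequential algorithms, and that the number of batches is optimal up to a factor $1+o(1)$. We also prove a function-dependent bound for every kernel and every number of batches, with a tight exponent.

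## 1 INTRODUCTION

Tasks such as hyperparameter tuning and experimental design require maximizing a function that is accessible only through costly, noisy evaluations. Gaussian process (GP) bandit algorithms use a kernel to share information between evaluations. When evaluations can run in parallel, the number of batches is a second cost to be kept small.

The existing guarantees with few batches are tuned to the hardest functions, which are flat apart from one hidden bump. For the Matérn-$5/2$ kernel in ten dimensions, they give regret of order $T^{5/6}$ even when the function has a single quadratic peak. This paper determines how far the regret can be reduced on a given function, and how many batches the reduction requires.

### 1.1 Related Work

The Batched Pure Exploration (BPE) algorithm of Li and Scarlett (2022) has regret $O^*(\sqrt{T\gamma_T})$ with $\lceil\log_2\log_2T\rceil+1$ batches. Here $\gamma_T$ is the maximum information gain, and $O^*$ hides dimension-independent logarithms. Ma, Chen and Scarlett (2026) removed a $\log\log T$ factor, found the optimal number of batches for the worst-case rate, and proved lower bounds for adaptive batch lengths. For the Matérn kernel, $\gamma_T\asymp T^{d/(2\nu+d)}$ (Janz et al., 2026). Ma and Scarlett (2026) determine the sequential worst-case regret up to constants for $\nu<2$, and up to $\sqrt{\log T}$ otherwise.

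In the sequential setting, Shekhar and Javidi (2022) proved function-dependent Matérn bounds. Their upper and lower bounds differ because the former uses smoothness $\min\{1,\nu\}$. Zheng et al. (2026) obtain localized rates, including order $\sqrt T$, under geometric conditions on the objective. Iwazaki (2025) localizes the information gain in the Bayesian setting. Wang et al. (2018) study local minimax simple regret for Hölder functions.

Covering numbers of near-optimal sets come from Lipschitz bandits (Kleinberg et al., 2008; Bubeck et al., 2011). The closest batched results are also for that model. Feng et al. (2022) attain the zooming rate with $O(\log\log T)$ batches, and Feng (2026) does so without knowing the zooming dimension, using data-dependent cell sizes. Both lose logarithmic factors, and neither exploits higher smoothness.

We borrow local polynomial approximation (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2008), selection in $\log^*$ rounds (Agarwal et al., 2017), and confidence levels that relax as sample sizes approach the horizon (Audibert and Bubeck, 2009).

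### 1.2 Contributions

Let $a=\frac{\nu+d}{2\nu+d}$, so that the worst-case Matérn rate is $T^a$.

Our main result, Theorem 1, gives regret $O(\sqrt{T\Gamma_T(f)})$ simultaneously for all $f$, using $(1+o(1))\log_{1/a}\log T$ batches of pre-specified lengths. Theorem 2 gives a lower bound that matches it up to constants, in the two senses stated in Corollary 2.

Theorem 3 replaces $\gamma_T$ by a localized information gain for every kernel and every number of batches. Theorem 4 shows that its exponent is tight. It also shows that the leading constant in the batch count of Theorem 1, which exceeds that of BPE, is necessary.

## 2 PROBLEM SETUP

Let $\mathcal X\subseteq[0,1]^d$ be compact, $k(x,x)\le1$, and $\|f\|_k\le\Psi$. A query $x_t$ returns $f(x_t)$ plus independent, centered, $R$-sub-Gaussian noise. In the lower bounds the noise is $N(0,R^2)$. The $T\ge4$ queries are divided into at most $B$ batches, and observations are revealed when their batch ends. We write

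$$f^*=\max_{\mathcal X}f,\qquad R_T=\sum_{t=1}^T(f^*-f(x_t)),\qquad \mathcal X_\epsilon=\mathcal X_\epsilon(f)=\{x:f(x)\ge f^*-\epsilon\}.$$

Unless stated otherwise, $k$ is the Matérn kernel with smoothness $\nu>0$ and length-scale $l$, and $q=d/\nu$, so that $a=\frac{1+q}{2+q}$. The parameters $(d,\nu,l,\Psi,R)$ are known. Positive constants $c,C$ depend only on them and may change between occurrences.

Let $\mathcal N_f(\epsilon)$ be the least number of axis-parallel cubes of side $\epsilon^{1/\nu}$ that cover $\mathcal X_\epsilon$. For real $T>0$, define

$$\Gamma_T(f)=\sup_{\epsilon>0}\min\{T\epsilon^2,\mathcal N_f(\epsilon)\}.$$

Since $\mathcal N_f(\epsilon)\le\lceil\epsilon^{-1/\nu}\rceil^d$, we have $\Gamma_T(f)\le2^dT^{d/(2\nu+d)}$ for $T\ge1$. The definition also gives

$$\Gamma_T(f)\ge1,\qquad \mathcal N_f(\epsilon)\le\Gamma_T(f)\ \text{ for all }\epsilon>\sqrt{\Gamma_T(f)/T}.\tag{1}$$

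If $\mathcal X_e(g)\subseteq\mathcal X_{3e}(f)$ for all $e\ge\epsilon$, then subdividing cubes shows that

$$\Gamma_T(g)\le\max\{T\epsilon^2,C\,\Gamma_T(f)\}.\tag{2}$$

In particular, (2) holds when $0\le g-f\le2\epsilon$.

We need two standard properties of the kernel. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$.

**Lemma 1.** *(i) For each cube $Q$ of side $h$, there is a linear map $\Pi_Q$ into polynomials of degree at most $\lfloor\nu\rfloor$ such that $|g-\Pi_Qg|\le C\|g\|_kh^\nu$ on $Q\cap\mathcal X$. (ii) For $h\le1$, $\|\psi((\cdot-z)/h)\|_k\le Ch^{-\nu}$.*

*Proof.* On $\mathbb R^d$, $\|g\|_k^2\asymp\int(1+|\omega|^2)^{\nu+d/2}|\hat g(\omega)|^2d\omega$ (Wendland, 2004, Chapter 10). Restriction to $\mathcal X$ does not increase the norm, and minimum-norm extension is linear and isometric. Part (ii) follows by rescaling $\omega$.

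For (i), let $z$ be the center of $Q$. In the Fourier inversion formula, replace $e^{i\omega\cdot(x-z)}$ by its Taylor polynomial when $|\omega|\le1/h$, and by zero otherwise. By Cauchy–Schwarz, the squared error is at most
$$C\|g\|_k^2\int\min\{1,h|\omega|\}^{2\lfloor\nu\rfloor+2}|\omega|^{-2\nu-d}d\omega\le C\|g\|_k^2h^{2\nu}.\qquad\square$$

Call the cubes of the dyadic partition of $[0,1]^d$ with side $2^{-j}$ the *cells of level $j$*. For finite $\mathcal X$, a *piece of level $j$* is a nonempty subset of $\mathcal X$ inside one such cell. Put $D=\binom{\lfloor\nu\rfloor+d}{d}$. The next lemma lets us estimate $f$ on a piece of any shape without sampling outside it.

**Lemma 2.** *There is a constant $C_0\ge1$ with the following property. Each piece $P$ of level $j$ has nodes $z_1,\dots,z_D\in P$ and functions $\varphi_b:P\to[-1,1]$, not depending on $f$, such that $|f-\sum_bf(z_b)\varphi_b|\le C_02^{-\nu j}$ on $P$. For a singleton the error is zero.*

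*Proof.* Take a basis of the polynomials of degree at most $\lfloor\nu\rfloor$ restricted to $P$. Choose nodes that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, the Lagrange functions are bounded by $1$ on $P$. Add zero functions if there are fewer than $D$. Interpolation reproduces polynomials on $P$, so Lemma 1(i) gives the claim. $\square$

To *probe $P$ with weight $n$* means to query each of its $D$ nodes $n$ times and form the estimate $\sum_b\bar y_b\varphi_b$ from the sample means.

## 3 SLOWLY GROWING NUMBER OF BATCHES

We begin with a finite domain. The algorithm keeps a list of pieces and runs in stages, each of which refines the list, holds a tournament, and eliminates points.

Two features avoid logarithmic losses. The tournament estimates the best value without a union bound over all pieces. The new list is then padded with copies of the winner, so that pieces which survive by mistake receive only a small share of the next stage's queries.

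Set $c_0=DR\sqrt{2\ln(1024D)}$ and $C_1=3(C_0+c_0)$.

**Algorithm 1 (one stage).** The parameters are an integer $L\ge1$ and a power of two $m$. The input is a list of $M$ pieces of level $j$, where $M$ is a power of two and $M4^{\nu j}\le m$.

1. **Refine.** Take the largest integer $j'\ge j$ for which $K=M2^{d(j'-j)}$ satisfies $K4^{\nu j'}\le m$, and put $\epsilon=2^{-\nu j'}$. Intersect each piece with the $2^{d(j'-j)}$ subcells of its cell. Replace each empty intersection by a singleton from that piece. Call the resulting entries $P_1,\dots,P_K$.

2. **Hold a tournament.** Let $t_0=1$, $t_1=2^L$, and $t_{r+1}=2^{t_r}$ for $r\ge1$. For $r=0$ and each $r\ge1$ with $t_r^3<K$:
   - In one batch, probe each of the $K/t_r^3$ current entries with weight $Lmt_r^2/K$.
   - Divide the entries into consecutive groups of size $\min\{K,t_{r+1}^3\}/t_r^3$.
   - Replace each group by the singleton of its *winner*, the point with the largest estimate.

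   Let $\hat x$ be the final winner and $\hat v$ its estimate. For each remaining $r\ge1$ with $t_r^3<m$, spend a batch of $DLm/t_r$ queries on $\hat x$.

3. **Eliminate.** Let $\hat f_s$ be the estimate on $P_s$ from round $0$. Retain $\hat x$, and for each $s$ retain all $x\in P_s$ with $\hat f_s(x)\ge\hat v-2C_1\epsilon$. List the nonempty intersections of the retained set with the cells of level $j'$. Append as few copies of $\{\hat x\}$ as possible so that the length $M'$ is a power of two and $M'\ge K2^{-L}$.

Round $r$ always has length $DLm/t_r$, so the batch lengths do not depend on the data. Also $M'\le K$, so the output is a valid input for any later stage with a larger $m$.

Given $\delta\in(0,\frac12]$, put $\ell=\lceil\log_2(1/\delta)\rceil$ and

$$\theta_1=\lfloor\log_2(T/\ell)\rfloor,\quad\theta_{i+1}=\lceil a\theta_i+2\sqrt{\theta_i}\rceil,\quad m_i=2^{\theta_1-\theta_i},\quad L_i=\ell\lceil2^{\sqrt{\theta_i}}\rceil.$$

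Fix an integer constant $\theta_*>(1+\frac1{\sqrt a-a})^2$ so large that, for all integers $\theta\ge\theta_*$,

$$\lceil a\theta+2\sqrt\theta\rceil<\theta,\qquad2^{\sqrt\theta}\ge\theta+d+2\nu+3,\qquad4D\sum_{n\ge\theta_*}2^{\sqrt n-n}<1.\tag{3}$$

Let $\theta_{S+1}$ be the first term below $\theta_*$. The full algorithm starts from the single piece $\mathcal X$ of level $0$ and runs stages $i=1,\dots,S$ with parameters $(L_i,m_i)$. A final batch spends the remaining queries on the last winner, or on an arbitrary point if $S=0$.

**Proposition 1.** *The stages use fewer than $T$ queries, and*
$$B\le\log_{1/a}\log_2T+O(\log^*T\cdot\log\log\log T),$$
*where $\log^*$ is the iterated logarithm.*

*Proof.* Since $\sum_r1/t_r<2$, stage $i$ uses at most $2DL_im_i\le4DT2^{\sqrt{\theta_i}-\theta_i}$ queries. The $\theta_i$ are distinct integers, so (3) gives the first claim.

Next, $\sqrt{\theta_{i+1}}\le\sqrt{a\theta_i}+1/\sqrt a$, and hence $\sqrt{\theta_{i+n}}\le a^{n/2}\sqrt{\theta_i}+\frac1{\sqrt a-a}$. So at most $\lceil\log_{1/a}\theta_i\rceil$ stages are run from stage $i$ onward. If $\theta_i\ge(\log_2\log_2T)^2$, then $t_1\ge T$ and stage $i$ is a single batch. There are $O(\log\log\log T)$ other stages, each with $O(\log^*T)$ batches. $\square$

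**Theorem 1.** *For the Matérn kernel with any $\nu>0$, any finite $\mathcal X\subseteq[0,1]^d$, and every $f$ with $\|f\|_k\le\Psi$, the algorithm satisfies*
$$R_T\le C\sqrt{T\,\ell\,\Gamma_{T/\ell}(f)}$$
*with probability at least $1-\delta$. The same bound holds for $\mathbb E[R_T]$, and $C$ does not depend on $\mathcal X$. In particular, the choice $\delta=\frac12$ gives*
$$\mathbb E[R_T]\le C\sqrt{T\,\Gamma_T(f)}.$$

The proof is in Appendix A.1. The last bound never exceeds $CT^a$, and a growth condition lowers the exponent.

**Corollary 1.** *Suppose that $f^*-f(x)\ge\kappa\,\mathrm{dist}(x,\mathcal Z)^p$ for some $\kappa,p>0$, where $\mathcal Z$ can be covered by $O(r^{-d_0})$ cubes of side $r$ for all $r\le1$. Then, with $\delta=\frac12$,*
$$\mathbb E[R_T]=O\big(T^{\frac{1+z}{2+z}}\big),\qquad z=\frac d\nu-\frac{d-d_0}{\max\{p,\nu\}}.$$
*For $p\le\nu$ this is $O(T^{\frac{\nu+d_0}{2\nu+d_0}})$, which is $O(\sqrt T)$ when $\mathcal Z$ is finite.*

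*Proof.* For $\epsilon\le1$, the set $\mathcal X_\epsilon$ lies within distance $O(r)$ of $\mathcal Z$, where $r=\epsilon^{1/\max\{p,\nu\}}\ge\epsilon^{1/\nu}$. Thus $\mathcal N_f(\epsilon)=O(r^{d-d_0}\epsilon^{-d/\nu})=O(\epsilon^{-z})$, and $\Gamma_T(f)=O(T^{z/(2+z)})$. $\square$

**Remark 1.** The algorithm is given none of $\kappa,p,d_0,\mathcal Z$. In the example from the introduction, the guarantee improves from $O^*(T^{5/6})$ to $O(\sqrt T)$.

### 3.1 Extension to Continuous Domains

We have $|f(x)-f(x')|\le\Psi\sqrt{2-2k(x,x')}$, and $k$ is Hölder continuous. Hence any compact $\mathcal X$ has a subset of size polynomial in $T$ that contains a $1/T$-optimal point of every admissible $f$. Running the algorithm on this subset adds at most $1$ to the regret. By (2) with $\epsilon=1/T$, it increases $\Gamma_{T/\ell}(f)$ by at most a constant factor. Theorem 1 and Corollary 1 therefore hold on every compact domain.

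### 3.2 Lower Bound

The next bound applies even to a fully sequential algorithm that is given a reference function $f$ close to the truth.

**Theorem 2.** *There is a constant $C_*$ such that the following holds. Let $\|f\|_k\le\Psi/2$, $\mathcal N_f(\epsilon)\ge C_*$, and $\delta\le\frac18$. For every algorithm there is a function $g$, with $\|g\|_k\le\Psi$ and $0\le g-f\le2\epsilon$, on which*
$$R_T\ge c\min\{T\epsilon,\ \ell\,\mathcal N_f(\epsilon)/\epsilon\}$$
*with probability at least $\delta$.*

**Corollary 2.** *(i) Let $\|f\|_k\le\Psi/2$ and $\delta\le\frac18$. Suppose that $\mathcal N_f(e')\le\kappa\mathcal N_f(e)$ whenever $e\le e'$, and that $\Gamma=\Gamma_{T/\ell}(f)\ge4\kappa C_*$. Consider the admissible $g$ with $0\le g-f\le\sqrt{\ell\Gamma/T}$. Theorem 1 gives regret $C\sqrt{T\ell\Gamma}$ on all of them, while every algorithm incurs $c\sqrt{T\ell\Gamma}/\kappa$ on one of them with probability at least $\delta$.*

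*(ii) Let $\mathcal X=[0,1]^d$ and $C(\log T)^q\le\Gamma\le T^{d/(2\nu+d)}$. The sequential minimax expected regret over $\{f:\|f\|_k\le\Psi,\ \Gamma_T(f)\le\Gamma\}$ is $\Theta(\sqrt{T\Gamma})$. Our algorithm attains it for all such $\Gamma$ at once.*

Both results are proved in Appendix A.2. The monotonicity condition in (i) holds, for example, when $\mathcal N_f(e)\asymp e^{-z}$ for $e\le1$.

## 4 PRESCRIBED NUMBER OF BATCHES

We now let $B\ge2$ be given, possibly as a constant, and write
$$\rho=\frac1{2-a^{B-1}}.$$

### 4.1 Upper Bound

In this subsection the kernel is arbitrary, $\mathcal X$ is finite, $q\ge0$ is a free parameter, and $a=\frac{1+q}{2+q}$.

We use BPE with regularization $\lambda=R^2$. Within each batch, it repeatedly selects the active point of largest posterior variance, computed from that batch alone. It then discards the points whose upper confidence bound $\mu+\sqrt\beta\sigma$ is below the largest lower confidence bound $\mu-\sqrt\beta\sigma$ on the active set. We take

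$$N_i=\big\lceil T^{\rho(2-a^{i-1})}\big\rceil,\qquad\beta=\Big(\Psi+\sqrt{2\ln(2|\mathcal X|B/\delta)}\Big)^2,$$

where $N_i$ is the length of batch $i$, and we stop at time $T$. Ma, Chen and Scarlett (2026) use similar schedules for worst-case bounds.

Let $\gamma_n(A)=\max\frac12\ln\det(\mathbf I+\lambda^{-1}\mathbf K)$, maximized over kernel matrices $\mathbf K$ of $n$ points of $A$, with repetitions allowed. With $\bar\beta=\beta\max\{4,32/\ln(1+\lambda^{-1})\}$, define

$$\gamma_{T,q}(f)=1\vee\sup_{n\le T,\ \epsilon>0}\gamma_n(\mathcal X_\epsilon)\min\Big\{1,\frac{\bar\beta\gamma_n(\mathcal X_\epsilon)}{n\epsilon^2}\Big\}^{q/2}.$$

This is at most $1\vee\gamma_T$. It discounts the information gain of $\mathcal X_\epsilon$ once $n$ samples resolve that set to an accuracy finer than $\epsilon$.

**Theorem 3.** *For every kernel, $q\ge0$, and $B\ge2$, with probability at least $1-\delta$,*
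$$R_T\le2B\,T^\rho\sqrt{\bar\beta\,\gamma_{T,q}(f)}.$$
*If $B=1+\lceil\log_{1/a}\log_2T\rceil$, then $T^\rho\le\sqrt{2T}$.*

The case $q=0$ recovers the regret bound and batch count of Li and Scarlett (2022, Theorem 1). Positive $q$ gives the following improvements.

**Corollary 3.** *(i) For the Matérn kernel and $q=d/\nu$, we have $\gamma_{T,q}(f)\le C\beta^{q/2}\,\Gamma_T(f)\log T$.*

*(ii) For the squared exponential kernel, fix $q>0$, $\delta$, and a function $f$ with finitely many maximizers in $[0,1]^d$. On a grid of spacing $1/T$, the algorithm with $B=1+\lceil\log_{1/a}\log_2T\rceil$ has regret $O(\sqrt T\log T\log\log T)$ with probability at least $1-\delta$. The implied constant depends on $f$.*

Part (ii) removes the factor $(\log T)^{d/2}$ from the guarantee of BPE. The proofs are in Appendix A.3.

### 4.2 Lower Bound

We return to the Matérn kernel, with $q=d/\nu$ and $\mathcal X=[0,1]^d$.

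**Theorem 4.** *Let $2\le B\le\log_2T$. Consider any algorithm with at most $B$ batches, whose lengths may be chosen adaptively. There is a function $f$, with $\|f\|_k\le\Psi$ and $\Gamma_T(f)\le C(\log T)^q$, on which*
$$R_T\ge\frac{c\,(T/B)^\rho}{\log T}$$
*with probability at least $\frac34$.*

The proof is in Appendix A.4. A single hidden bump cannot serve here, because the flat region around it makes $\Gamma_T(f)$ large. We instead stack one bump at every scale.

For constant $B$, Theorems 3 and 4 identify $\rho$ as the optimal exponent on functions with polylogarithmic $\Gamma_T(f)$. When $B\ge3$, it is strictly below the worst-case exponent $\frac{1-\eta}{1-\eta^B}$ of Li and Scarlett (2022), where $\eta=1-a$.

Moreover, $\rho-\frac12\ge a^{B-1}/4$. Any algorithm with regret $\sqrt{T\Gamma_T(f)}\,(\log T)^{O(1)}$ on all $f$ must therefore have $a^{B-1}=O(\log\log T/\log T)$, that is,
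$$B\ge\log_{1/a}\log T-O(\log\log\log T).$$
This matches Proposition 1 up to a factor $1+o(1)$.

## 5 CONCLUSION

With $O(\log\log T)$ batches, the maximum information gain in the regret can be replaced by a quantity specific to the objective. For the Matérn kernel this can be done without logarithmic factors and with an asymptotically optimal number of batches.

Our bounds for other kernels retain logarithms, and optimality around a particular function is proved only under the conditions of Corollary 2(i). We have not optimized the constants or tested the algorithm experimentally.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Theorem 1 (Upper Bound with $O(\log\log T)$ Batches)

We first analyze one stage, conditionally on its input. Let $v$ be the maximum of $f$ over the input pieces, and let
$$G=\frac1M\sum_P\Big(v-\min_Pf\Big),$$
where the sum runs over the input list with multiplicity. Define $v'\le v$ and $G'$ in the same way for the output list.

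**Lemma 3.** *There are a constant $C_2\ge1$ and a random variable $Z\ge0$ with $\mathbb E[Z]\le4^{-L}$ such that:*

- *(a) $v-f(\hat x)\le2C_1\epsilon(1+Z)$ and $G'\le C_1\epsilon(6+3Z)$.*
- *(b) The queries of the stage satisfy $\sum_t(v-f(x_t))\le2DLm\,(G+2C_1\epsilon(1+Z))$.*
- *(c) If $Z<1$, then $v'=v$. If in addition $v=f^*$, then $M'\le C_2\mathcal N_f(6C_1\epsilon)+2K2^{-L}$.*

*Proof.* An entry in round $r$ is probed with weight at least $Lt_r^2/\epsilon^2$. For this entry, put
$$\zeta=\frac{\sqrt{t_r}}{c_0\epsilon}\sum_{b=1}^D|\bar y_b-f(z_b)|,\qquad X=\zeta\mathbf 1\{\zeta>1\}.$$
Given the earlier rounds, the sub-Gaussian tail bound yields $\Pr(\zeta>u)\le2D(1024D)^{-u^2Lt_r}$. Integrating,
$$\mathbb E[X]\le4D(1024D)^{-Lt_r}\le2^{-8Lt_r}.$$
By Lemma 2, interpolation bias occurs only in round $0$. The estimate on the entry therefore has uniform error at most
$$\tfrac13C_1\epsilon\,t_r^{-1/2}(1+X).\tag{4}$$

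Each index $s\le K$ has a path of groups through the tournament, and the positions of these groups are fixed in advance. Let $Y_s$ be the sum of $X$ over all entries of all groups on this path. Then $Y_s=0$ or $Y_s>1$. A group in round $r$ has at most $t_{r+1}^3\le2^{3Lt_r}$ entries, so
$$\mathbb E[Y_s]\le\sum_r2^{-5Lt_r}\le2^{1-5L}.$$

Put $\tau_s=C_1\epsilon(1+Y_s)$. A group's winner is worse than its best point by at most twice the largest error in the group. Using (4) and $\sum_rt_r^{-1/2}<3$, we obtain for every $s$ that
$$\max_{P_s}|\hat f_s-f|\le\tau_s,\qquad|\hat v-f(\hat x)|\le\tau_s,\qquad f(x)\ge\max_{P_s}f-2\tau_s,\tag{5}$$
where the last inequality holds for every winner $x$ on the path of $s$.

Before sampling, fix $s_*$ with $\max_{P_{s_*}}f=v$, and define
$$Z=Y_{s_*}+\frac{2^L}K\sum_sY_s.$$
Then $\mathbb E[Z]\le(1+2^L)2^{1-5L}\le4^{-L}$.

*(a)* By (5), $f(\hat x)\ge v-2\tau_{s_*}$, which is the first claim, and $\hat v\ge v-3\tau_{s_*}$. Hence any point $x$ retained from $P_s$ satisfies
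$$v-f(x)\le3\tau_{s_*}+2C_1\epsilon+\tau_s=C_1\epsilon(6+3Y_{s_*}+Y_s).\tag{6}$$
The point $\hat x$ satisfies this bound without the term $Y_s$. Each $P_s$ lies in a single cell, so $Y_s$ is charged to at most one output piece. Since $M'\ge K2^{-L}$,
$$G'\le C_1\epsilon\Big(6+3Y_{s_*}+\frac1{M'}\sum_sY_s\Big)\le C_1\epsilon(6+3Z).$$

*(b)* Every input piece is replaced by equally many of its subsets, so $\frac1K\sum_s(v-\min_{P_s}f)\le G$. This bounds the average of $v-f(x_t)$ in round $0$. In each later round, the entries are queried equally often and descend from equally many indices $s$. By (5), the average is then at most $G+\frac2K\sum_s\tau_s\le G+2C_1\epsilon(1+Z)$. The stage has at most $2DLm$ queries.

*(c)* If $Z<1$, then $Y_{s_*}=0$. A maximizer in $P_{s_*}$ has estimate at least
$$v-C_1\epsilon\ge f(\hat x)-C_1\epsilon\ge\hat v-2C_1\epsilon,$$
so it is retained. Moreover, fewer than $K2^{-L}$ indices have $Y_s>0$. When $v=f^*$, (6) places $\hat x$ and all points retained from the other indices in $\mathcal X_{6C_1\epsilon}$. This set meets at most $C\mathcal N_f(6C_1\epsilon)$ cells of level $j'$. Rounding up to a power of two costs at most a factor of two. $\square$

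We now prove the theorem. Write $T'=T/\ell$, $\Gamma=\Gamma_{T'}(f)$ and $\epsilon_*=\sqrt{\Gamma/T'}$, so that the claimed bound is $CT\epsilon_*$. If $S=0$, then $T'\le C$, and $R_T\le2\Psi T$ suffices. Assume $S\ge1$.

Let $\epsilon_i,K_i,Z_i$ belong to stage $i$, and let $v_i,G_i,M_i$ describe its output. Initially $v_0=f^*$ and $G_0\le2\Psi$. The sequence $\epsilon_i$ is nonincreasing, and $\epsilon_i$ is determined before stage $i$ samples. Put $w_i=2^{\theta_i}$ and $u_i=\epsilon_i/\epsilon_*$. The schedule and (3) give
$$T'/2<m_iw_i\le T',\qquad w_i^a\le w_{i+1},\qquad w_i2^{-L_i}\le2^{-d-2\nu-3}.\tag{7}$$

**Accuracy of the stages.** With $H^2=2^{d+2\nu+2}C_2$, we claim that
$$Z_1,\dots,Z_{i-1}<1\quad\Longrightarrow\quad u_i\le Hw_i^a.\tag{8}$$
For $i=1$, we have $u_1\le\sqrt{T'}\le\sqrt{2w_1}\le Hw_1^a$.

Suppose that $Z_1,\dots,Z_i<1$ and $u_i\le Hw_i^a$. If $u_i\le1$, the claim for $i+1$ follows by monotonicity. Otherwise, (1) gives $\mathcal N_f(6C_1\epsilon_i)\le\Gamma$. Also
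$$K_i\le m_i\epsilon_i^2\le\Gamma u_i^2/w_i\le\Gamma H^2w_i.$$
Since $v_{i-1}=f^*$, Lemma 3(c) and (7) give
$$M_i/\Gamma\le C_2+2H^2w_i2^{-L_i}\le2^{-d-2\nu-1}H^2.$$
The maximality of $j'$ in stage $i+1$ implies $\epsilon_{i+1}^2\le2^{d+2\nu}K_{i+1}/m_{i+1}$, where $K_{i+1}=M_i(\epsilon_i/\epsilon_{i+1})^q$. Therefore
$$u_{i+1}^{2+q}\le2^{d+2\nu+1}\frac{M_i}\Gamma u_i^qw_{i+1}\le H^{2+q}w_{i+1}^{1+q}.$$
Since $a=\frac{1+q}{2+q}$, this proves (8).

**Regret decomposition.** Put $p_i=2^{\sqrt{\theta_i}-\theta_i}$. Then $L_im_i\le2Tp_i$, $p_i\le p_{i+1}\le1$, and $p_{S+1}\ge2^{-\theta_*}$.

Split the regret of a query in stage $i$ as $(f^*-v_{i-1})+(v_{i-1}-f(x_t))$, and use $v_{S-1}$ in the same way for the final batch. By Lemma 3(a) and (c), the first part is at most
$$f^*-v_S\le4C_1\sum_i\epsilon_iZ_i\mathbf 1\{Z_i\ge1\}.$$
By Lemma 3(a) and (b), the second parts sum to at most $CTp_1+CT\sum_ip_{i+1}\epsilon_i(1+Z_i)$. Consequently,
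$$R_T\le CT\Big(p_1+\sum_{i=1}^S\epsilon_i\big(p_{i+1}+Z_i\mathbf 1\{Z_i\ge1\}\big)\Big).\tag{9}$$
We have $p_1\le w_1^{-1/2}\le2\epsilon_*$. Because the $\theta_i$ are distinct positive integers, we also have
$$\sum_iw_i^ap_{i+1}\le\sum_i2^{-\sqrt{\theta_i}}\le C,\qquad\sum_iw_i4^{-L_i}\le\sum_i2^{-L_i}\le1.\tag{10}$$

**Bound in probability.** By Markov's inequality, some $Z_i$ is at least $1$ with probability at most $\sum_i4^{-L_i}\le2^{-\ell}\le\delta$. Outside this event, (8)–(10) give $R_T\le CT\epsilon_*$.

**Bound in expectation.** If $j<i$ is the first index with $Z_j\ge1$, then $u_i\le u_j\le Hw_j^a$ by (8). Hence
$$\mathbb E[u_i]\le H\Big(w_i^a+\sum_jw_j^a4^{-L_j}\Big)\le2Hw_i^a.$$
Conditioning on the past gives $\mathbb E[\epsilon_iZ_i]\le4^{-L_i}\mathbb E[\epsilon_i]$. Taking expectations in (9) and applying (10) yields $\mathbb E[R_T]\le CT\epsilon_*$. $\square$

### A.2 Proofs of Theorem 2 and Corollary 2 (Lower Bounds for Sequential Algorithms)

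**Theorem 2.** We use a bump perturbation and a change of measure, as in Cai and Scarlett (2021) and Shekhar and Javidi (2022).

Let $h=(C\epsilon)^{1/\nu}$, with $C$ large enough that Lemma 1(ii) bounds the norm of $2\epsilon\psi((\cdot-z)/h)$ by $\Psi/2$. A large $C_*$ forces $\epsilon$ to be small, so $h\le1$. Take a maximal set $z_1,\dots,z_m\in\mathcal X_\epsilon$ with pairwise $\ell_\infty$-distances at least $2h$. Then $m\ge c\mathcal N_f(\epsilon)\ge4$, and the cubes $V_s=z_s+(-h,h)^d$ are disjoint. Set
$$n=\min\Big\{T,\Big\lfloor\frac{R^2m}{4\epsilon^2}\ln\frac1{4\delta}\Big\rfloor\Big\}.$$
For large $C_*$, we have $n\ge c\min\{T,\ell\mathcal N_f(\epsilon)/\epsilon^2\}$.

Under $f$, some $V_s$ receives at most $n/m$ of the first $n$ queries in expectation. Let $E$ be the event that it receives at most $n/2$ of them, so that $\Pr_f(E)\ge\frac12$. Put $g=f+2\epsilon\psi((\cdot-z_s)/h)$. For the first $n$ rounds, data processing and the chain rule give
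$$\frac12\ln\frac1{\Pr_g(E)}-\ln2\le\mathrm{KL}({\Pr}_f\,\|\,{\Pr}_g)\le\frac{2n\epsilon^2}{mR^2}\le\frac12\ln\frac1{4\delta}.$$
Thus $\Pr_g(E)\ge\delta$. Since $g(z_s)\ge f^*+\epsilon$ and $g\le f^*$ outside $V_s$, the regret on $E$ is at least $n\epsilon/2$. $\square$

**Corollary 2(i).** Put $\epsilon=\frac12\sqrt{\ell\Gamma/T}$. By the definition of $\Gamma$, some $e'\ge\epsilon$ has $\mathcal N_f(e')\ge\Gamma/4$. Hence $\mathcal N_f(\epsilon)\ge\Gamma/(4\kappa)$, and Theorem 2 gives the lower bound. The upper bound follows from (2). $\square$

Part (ii) and Theorem 4 share a construction. Fix $\alpha\in(0,1]$ and $x^\circ\in[0,1]^d$. Let $Q_j$ be the cell of level $j$ containing $x^\circ$, let $o_j$ be its center, and let $2Q_j$ be the concentric open cube of twice the side. Define
$$f_j=\alpha\sum_{i=0}^j2^{-\nu i}\psi(2^i(\cdot-o_i)),\qquad J=\lceil\nu^{-1}\log_2T\rceil+5,\qquad f=f_J.$$

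**Lemma 4.** *We have $\|f\|_k\le C\alpha\log T$ and $\Gamma_T(f)\le C\alpha^{-q}$. For $\epsilon\le\alpha$, we have $\mathcal N_f(\epsilon)\ge c\alpha^{-q}$. Moreover, for $j\le J$,*
$$f^*-f\ge\alpha2^{-\nu j}\ \text{ outside }2Q_j,\qquad0\le f-f_j\le C\alpha2^{-\nu j}\mathbf 1_{2Q_j}.\tag{11}$$

*Proof.* The norm bound follows from Lemma 1(ii) and the triangle inequality. All summands are maximized on $Q_J$, and the cubes $2Q_j$ are nested, which gives (11).

If $\alpha2^{-\nu(j+1)}\le\epsilon<\alpha2^{-\nu j}$ with $0\le j\le J$, then $\mathcal X_\epsilon\subseteq2Q_j$, so $\mathcal N_f(\epsilon)\le\lceil4\alpha^{-1/\nu}\rceil^d$. The same bound is immediate for $\epsilon\ge\alpha$. All remaining $\epsilon$ satisfy $T\epsilon^2\le1$. This bounds $\Gamma_T(f)$.

Finally, $f^*-f\le C\alpha2^{-\nu j}$ on $Q_j$ for every $j$. For $\epsilon\le\alpha$, the set $\mathcal X_\epsilon$ therefore has volume at least $c(\epsilon/\alpha)^q$, while each covering cube has volume $\epsilon^q$. $\square$

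**Corollary 2(ii).** Choose $\alpha^{-q}$ to be a sufficiently small constant multiple of $\Gamma$, and put $\epsilon=\sqrt{\alpha^{-q}/T}$. The range of $\Gamma$ ensures that $\epsilon\le\alpha\le1$, $\|f\|_k\le\Psi/2$, and $\mathcal N_f(\epsilon)\ge C_*$. Theorem 2 with $\delta=\frac18$ gives a function $g$ with $\mathbb E[R_T]\ge c\sqrt{T\Gamma}$, and (2) gives $\Gamma_T(g)\le\Gamma$. Theorem 1 supplies the upper bound. $\square$

### A.3 Proofs of Theorem 3 and Corollary 3 (Upper Bound for General Kernels)

**Theorem 3.** For a design independent of its noise, $\lambda=R^2$, and fixed $x$, Vakili et al. (2021, Theorem 1) give
$$|f(x)-\mu(x)|\le\big(\Psi+\sqrt{2\ln(2/\delta')}\big)\sigma(x)$$
with probability at least $1-\delta'$. Apply this to each batch conditionally on the past, with $\delta'=\delta/(|\mathcal X|B)$. With probability at least $1-\delta$, all confidence bounds hold, and no maximizer is discarded.

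Consider a completed batch of length $N$ on an active set $A$. As in Li and Scarlett (2022), the selection rule and the information gain identity of Srinivas et al. (2010) give
$$\max_A\sigma^2\le\frac1N\sum_{t=1}^N\sigma_{t-1}^2(x_t)\le\frac{2\gamma_N(A)}{N\ln(1+\lambda^{-1})}.$$
Every survivor therefore has regret at most $4\sqrt\beta\max_A\sigma\le\sqrt{\bar\beta\gamma_N(A)/N}$.

Put $F=\bar\beta\gamma_{T,q}(f)$ and $e_i=\sqrt F\,T^{-\rho(1-a^i)}$. We show by induction that the active set after batch $i$ lies in $\mathcal X_{e_i}$. This holds for $i=0$, since $\sqrt F\ge2\Psi$.

For the induction step, the survivors of batch $i$ have regret at most $e=\sqrt{\bar\beta\gamma_{N_i}(\mathcal X_{e_{i-1}})/N_i}$. The definition of $\gamma_{T,q}(f)$ and the identity
$$2-a^{i-1}=(2+q)(1-a^i)-q(1-a^{i-1})\tag{12}$$
give
$$e^2\min\{1,e/e_{i-1}\}^q\le F/N_i\le e_i^2(e_i/e_{i-1})^q.$$
The left side is strictly increasing in $e$ and equals the right side at $e=e_i$. Hence $e\le e_i$.

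Batch $i$ thus has regret at most $N_ie_{i-1}\le2T^\rho\sqrt F$. There are at most $B$ batches because $N_B=T$. The last assertion of the theorem follows from $\rho\le\frac12+\frac12a^{B-1}$. $\square$

**Corollary 3.** Suppose that a linear map of rank at most $m$ approximates every $g$ in the RKHS to within $\tau\|g\|_k$ on $A$. Then
$$\gamma_n(A)\le\frac m2\ln(1+n/\lambda)+\frac{n\tau^2}{2\lambda}.\tag{13}$$
Indeed, the operator of evaluation at $n$ points of $A$ is within Hilbert–Schmidt distance $\sqrt n\,\tau$ of an operator of rank at most $m$. So the eigenvalues of the kernel matrix beyond the first $m$ sum to at most $n\tau^2$, and each of the first $m$ is at most $n$.

*(i)* Write $\Gamma=\Gamma_T(f)$ and $\gamma=\gamma_n(\mathcal X_\epsilon)$. We may assume $\gamma>\Gamma$. Put $\bar\epsilon=\max\{\epsilon,2\sqrt{\Gamma/T}\}$. By (1), for any $e>0$ the set $\mathcal X_\epsilon$ is covered by at most $2^d\Gamma\max\{1,\bar\epsilon/e\}^q$ cubes of side $e^{1/\nu}$. Lemma 1(i) and (13) give
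$$\gamma\le C\Gamma\max\{1,\bar\epsilon/e\}^q\log T+C'ne^2.$$
Take $e^2=\gamma/(2C'n)$. Since $e^2\ge\Gamma/(2C'T)$, replacing $\bar\epsilon$ by $\epsilon$ costs only a constant. Hence $\gamma\min\{1,e/\epsilon\}^q\le C\Gamma\log T$. Inserting $\bar\beta$ into the minimum costs a factor of at most $C\beta^{q/2}$.

*(ii)* Here $\beta=O(\log T)$ and $\gamma_n=O(\log^{d+1}(2n))$ (Srinivas et al., 2010). The grid loses $O(1/T)$ per query. It suffices to show that each term in the supremum defining $\gamma_{T,q}(f)$ is $O(\log T)$. Fix a large constant $b$.

- If $n\epsilon^2\ge(\log T)^b$, the term is at most $\gamma_T(\bar\beta\gamma_T)^{q/2}(\log T)^{-bq/2}=O(1)$.
- If $n\le(\log T)^{2b}$, the term is $O((\log\log T)^{d+1})$.
- Otherwise $\epsilon\le n^{-1/4}$. The function $f$ is analytic, so the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) gives $\mathrm{dist}(x,\mathcal Z)^p=O(\max_{[0,1]^d}f-f(x))$ for some $p>0$, where $\mathcal Z$ is the set of maximizers. Thus $\mathcal X_\epsilon$ lies in $|\mathcal Z|$ balls of radius $O(n^{-1/(4p)})$. Derivatives of each fixed order are uniformly bounded on the RKHS unit ball, so Taylor polynomials of degree $\lceil2p\rceil$ have error $O(n^{-1/2})$ on these balls. Now (13) gives $O(\log T)$. $\square$

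### A.4 Proof of Theorem 4 (Lower Bound with a Prescribed Number of Batches)

We compare the true experiment with one that reveals the function a few scales at a time. Gradual revelation of this kind is familiar from lower bounds for parallel optimization (Nemirovski, 1994).

Use the function of Lemma 4, with $x^\circ$ uniform on $[0,1]^d$ and $\alpha=c_1/\log_2T$ for a small constant $c_1$. Then $\|f\|_k\le\Psi$ and $\Gamma_T(f)\le C(\log T)^q$. Define
$$W=\Big(\frac T{2B}\Big)^\rho,\qquad n_i=W^{2-a^{i-1}},\qquad j_i=\big\lceil\nu^{-1}(1-a^i)\log_2W\big\rceil.$$
We have $1\le W\le T$, $j_0=0$, and $j_i+5\le J$.

Since $\sum_{i\le B}n_i\le T/2$, some batch $i$ is longer than $n_i$. Let $I$ be the first such index. Stop the experiment when the queries of batch $I$ have been chosen, before they are answered. Let $\mathbb P$ be the joint law of $x^\circ$ and this stopped transcript. Let $\mathbb P_0$ be the corresponding law when batch $i$ is answered using $f_{j_i}$ in place of $f$.

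Under $\mathbb P_0$, the transcript up to and including the choice of batch $i$ depends on $x^\circ$ only through $Q_{j_{i-1}}$. Given this transcript and this cell, $x^\circ$ is uniform on the cell. A fixed point lies in $2Q$ for at most $2^d$ cells $Q$ of any one level. Hence each query $x$ of batch $i$ satisfies, conditionally,
$$\mathbb P_0(x\in2Q_j)\le2^{d(1+j_{i-1}-j)}\qquad\text{for }j\ge j_{i-1}.\tag{14}$$

Batch $i$ is answered only if its length is at most $n_i$. The chain rule, (11), and (14) therefore give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le C\alpha^2\sum_{i<B}n_i\,2^{-2\nu j_i}\,2^{d(j_{i-1}-j_i)}\le C\alpha^2B.$$
In the last step, each summand is bounded by a constant because of (12) and $2^{-\nu j_i}\asymp W^{-(1-a^i)}$. For small $c_1$ the divergence is at most $\frac1{32}$. By Pinsker's inequality, the total variation distance is then at most $\frac18$.

Let $E$ be the event that at least half the queries of batch $I$ lie outside $2Q_{j_{I-1}+5}$. The event $\{I=i\}$ is determined once batch $i$ is chosen. Given this event, (14) shows that each query of the batch lies in that cube with probability at most $\frac1{16}$. Markov's inequality gives $\mathbb P_0(E)\ge\frac78$, and so $\mathbb P(E)\ge\frac34$.

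On $E$, (11) yields
$$R_T\ge\tfrac12n_I\,\alpha\,2^{-\nu(j_{I-1}+5)}\ge c\,\alpha W.$$
Since this has probability at least $\frac34$ on average over $x^\circ$, it has probability at least $\frac34$ for some fixed $x^\circ$. $\square$
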